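# A Short Proof of the Bound on the Difference Between RankRC and RankSVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ranking on unbalanced data becomes much cheaper when only rare class points are used to represent the hypothesis. Tayal, Coleman and Li showed that restricting the representation to any subset of the training points changes the RankSVM hypothesis by at most $2\kappa\sqrt p/\lambda$. Here $\kappa$ bounds the kernel, $\lambda$ is the regularization parameter, and $p$ is the sum of the fractions omitted from the two classes. Their proof combines the Representer Theorem, a perturbation analysis and SVM duality. In this paper we obtain the same theorem without these tools, by evaluating the RankSVM objective at one projection and one midpoint. The argument gives a stronger bound, linear in $p$. A small variation gives $\kappa p/\lambda$, which is attained.

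*Keywords:* rare class, ranking loss, RankSVM, orthogonal projection, Nyström approximation

## 1. Introduction

In applications such as fraud detection, the examples of interest form a small part of a large dataset. A model is then better judged by how it orders the two classes than by its error rate. RankSVM (Herbrich et al., 2000) learns such an ordering, but its kernel version uses a basis function for every training point. RankRC (Tayal et al., 2015) saves time and memory by keeping only the basis functions of the rare class.

The main theorem of Tayal et al. (2018, Theorem 3 and Corollary 4) bounds the effect of this restriction, for an arbitrary set of retained points. Their proof, the only one we know of, has three stages. First, the Representer Theorem is used to recast the restriction as a change of feature map. Second, the two resulting objectives are compared through four convexity and optimality inequalities and a limit, following Bousquet and Elisseeff (2002) and Cortes et al. (2010). This leaves the norms of both solutions in the estimate. Third, these norms are bounded using the dual of an SVM on pairwise differences.

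Our observation is that the norms of the solutions need never appear. Projecting the RankSVM solution onto the retained subspace removes a component $\mathbf e$. The loss rises at most linearly in $\|\mathbf e\|$, while the regularizer falls quadratically, so the net cost is bounded whatever $\mathbf e$ may be. This has the following consequences:

- The theorem, with its original hypotheses and constant, follows from two elementary estimates on a single objective. No duality, subgradients, limits or Representer Theorem are needed.
- The square root in the bound can be replaced by a linear term, and the best constant can be identified.
- The same reasoning applies to the Nyström SVM and to multi-level RankRC.

Section 2 sets up the problems and Section 3 contains the whole proof. Section 4 gives the refinements, on which that proof does not depend. Section 5 concludes.

## 2. Ranking Loss and Subset Representations

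Let $(\mathbf x_i,y_i)\in\mathcal X\times\{+1,-1\}$, $i=1,\dots,m$, be training examples, of which $m_+\ge1$ are positive and $m_-\ge1$ are negative. Let $\phi:\mathcal X\to\mathbb R^{d'}$ be a feature map with kernel $k(\mathbf x,\mathbf x')=\phi(\mathbf x)^T\phi(\mathbf x')$. For $\lambda>0$, the RankSVM objective is

$$
F_\phi(\mathbf u)=R_\phi(\mathbf u)+\frac\lambda2\|\mathbf u\|^2,\qquad
R_\phi(\mathbf u)=\frac1{m_+m_-}\sum_{\{i:y_i=+1\}}\sum_{\{j:y_j=-1\}}\ell_h\big(\mathbf u^T\phi(\mathbf x_i)-\mathbf u^T\phi(\mathbf x_j)\big), \tag{1}
$$

where the hinge loss $\ell_h(z)=\max(0,1-z)$ is convex and 1-Lipschitz.

Fix any set $\mathcal R\subseteq\{1,\dots,m\}$ of retained points. Let $P$ be the orthogonal projection onto $\mathcal S_{\mathcal R}=\operatorname{span}\{\phi(\mathbf x_i):i\in\mathcal R\}$, and put $\phi_{\mathcal R}=P\phi$. We compare three hypotheses:

- the *RankSVM hypothesis* $f^*_\phi(\mathbf x)=\mathbf w^T\phi(\mathbf x)$, where $\mathbf w$ minimizes $F_\phi$ over $\mathbb R^{d'}$;
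- the *subset hypothesis* $\bar f^*_\phi(\mathbf x)=\mathbf v^T\phi(\mathbf x)$, where $\mathbf v$ minimizes $F_\phi$ over $\mathcal S_{\mathcal R}$;
- the *projected hypothesis* $f^*_{\phi_{\mathcal R}}(\mathbf x)=\mathbf w_{\mathcal R}^T\phi_{\mathcal R}(\mathbf x)$, where $\mathbf w_{\mathcal R}$ minimizes $F_{\phi_{\mathcal R}}$ over $\mathbb R^{d'}$.

Each minimizer exists and is unique, because the objectives are continuous, coercive and strictly convex. RankRC is the subset hypothesis for $\mathcal R=\{i:y_i=+1\}$. The omitted points are measured by

$$
p=\sum_{\{i:y_i=+1\}}\frac{\mathbb I[i\notin\mathcal R]}{m_+}+\sum_{\{j:y_j=-1\}}\frac{\mathbb I[j\notin\mathcal R]}{m_-}\ \in[0,2], \tag{2}
$$

where $\mathbb I$ is the indicator function. Equivalently, $p$ is the average of $\mathbb I[i\notin\mathcal R]+\mathbb I[j\notin\mathcal R]$ over the pairs $(i,j)$ in (1).

## 3. Direct Comparison of RankRC with RankSVM

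Tayal et al. (2018) state their bound for both the projected and the subset hypothesis, having shown that the two agree. One identity suffices to see this.

**Lemma 1.** *The hypotheses $f^*_{\phi_{\mathcal R}}$ and $\bar f^*_\phi$ are equal.*

PROOF. Since $\mathbf u^TP\phi(\mathbf x)=(P\mathbf u)^T\phi(\mathbf x)$, Pythagoras' theorem gives

$$
F_{\phi_{\mathcal R}}(\mathbf u)=F_\phi(P\mathbf u)+\frac\lambda2\|\mathbf u-P\mathbf u\|^2 .
$$

Both terms are minimized by $\mathbf u=\mathbf v$. Hence $\mathbf w_{\mathcal R}=\mathbf v$, and $\mathbf v^TP\phi(\mathbf x)=\mathbf v^T\phi(\mathbf x)$ because $P\mathbf v=\mathbf v$. □

It remains to compare the minimizers of one function over a space and over a subspace. Doing so by inserting a convenient element of the subspace is the classical method of Céa (1964) and Falk (1974) for variational problems. In kernel learning, Della Vecchia et al. (2024) use projections in this way to bound the excess risk for Lipschitz losses, and they also note the reformulation in Lemma 1. Yang et al. (2012) bound the gap between the two optimal objective values by the error in the kernel matrix. Lacotte and Pilanci (2020) use Fenchel duality to bound the error of solutions recovered from a subspace. The midpoint step below is the standard use of strong convexity. What shortens the present proof is keeping the negative quadratic term in (4).

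**Theorem 2.** *Suppose that $k(\mathbf x,\mathbf x)\le\kappa$ on $\mathcal X$. For every $\mathcal R\subseteq\{1,\dots,m\}$ and every $\mathbf x\in\mathcal X$,*

$$
|f^*_{\phi_{\mathcal R}}(\mathbf x)-f^*_\phi(\mathbf x)|=|\bar f^*_\phi(\mathbf x)-f^*_\phi(\mathbf x)|\le\frac{\sqrt2\,\kappa}{\lambda}\,p\le\frac{2\kappa}{\lambda}\sqrt p . \tag{3}
$$

PROOF. The equality is Lemma 1, and the last inequality holds because $p\le2$. For the middle inequality, write $F=F_\phi$ and $\mathbf e=\mathbf w-P\mathbf w$.

Replacing $\mathbf w$ by $P\mathbf w$ changes the score of $\mathbf x_i$ by $|\mathbf e^T\phi(\mathbf x_i)|$. This is zero for $i\in\mathcal R$, since $\mathbf e\perp\mathcal S_{\mathcal R}$, and is at most $\sqrt\kappa\|\mathbf e\|$ otherwise. As $\ell_h$ is 1-Lipschitz, averaging over the pairs shows that $R_\phi$ rises by at most $p\sqrt\kappa\|\mathbf e\|$. Since $P\mathbf w\in\mathcal S_{\mathcal R}$ and $\|P\mathbf w\|^2=\|\mathbf w\|^2-\|\mathbf e\|^2$,

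$$
F(\mathbf v)-F(\mathbf w)\le F(P\mathbf w)-F(\mathbf w)\le p\sqrt\kappa\,\|\mathbf e\|-\frac\lambda2\|\mathbf e\|^2\le\frac{\kappa p^2}{2\lambda}, \tag{4}
$$

where the last step maximizes a quadratic in $\|\mathbf e\|$.

By the optimality of $\mathbf w$, the convexity of $R_\phi$ and the parallelogram law,

$$
F(\mathbf w)\le F\Big(\frac{\mathbf v+\mathbf w}2\Big)\le\frac{F(\mathbf v)+F(\mathbf w)}2-\frac\lambda8\|\mathbf v-\mathbf w\|^2 . \tag{5}
$$

Together, (5) and (4) give $\|\mathbf v-\mathbf w\|^2\le\frac4\lambda\big(F(\mathbf v)-F(\mathbf w)\big)\le2\kappa p^2/\lambda^2$. By Cauchy–Schwarz, $|(\mathbf v-\mathbf w)^T\phi(\mathbf x)|\le\sqrt2\,\kappa p/\lambda$. □

The outer bound in (3) is exactly Theorem 3 and Corollary 4 of Tayal et al. (2018). Their selection rule follows as before. Retaining a positive point lowers $p$ by $1/m_+$ and retaining a negative point lowers it by $1/m_-$, so the bound favors spending a fixed budget on the rare class first.

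## 4. Sharp Constant, Nyström Approximation, and Multi-Level Ranking

The proof above uses only the convexity of the loss and its sensitivity to each score. We now state it in that generality. Moving the midpoint in (5) toward $\mathbf w$ also removes the factor $\sqrt2$.

**Proposition 3.** *Replace $R_\phi(\mathbf u)$ in (1) by $L(\mathbf u^T\phi(\mathbf x_1),\dots,\mathbf u^T\phi(\mathbf x_m))$, where $L:\mathbb R^m\to\mathbb R$ is convex and $|L(\mathbf z)-L(\mathbf z')|\le\sum_ic_i|z_i-z_i'|$ for constants $c_i\ge0$. Let $c=\sum_{i\notin\mathcal R}c_i$. If $k(\mathbf x,\mathbf x)\le\kappa$ on $\mathcal X$, then*

$$
|f^*_{\phi_{\mathcal R}}(\mathbf x)-f^*_\phi(\mathbf x)|=|\bar f^*_\phi(\mathbf x)-f^*_\phi(\mathbf x)|\le\frac{\kappa c}{\lambda},\qquad\forall\mathbf x\in\mathcal X. \tag{6}
$$

PROOF. Lemma 1 and (4) hold with the same proofs, with $c$ in place of $p$. For $0<t<1$,

$$
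F(\mathbf w)\le F\big((1-t)\mathbf w+t\mathbf v\big)\le(1-t)F(\mathbf w)+tF(\mathbf v)-\frac\lambda2t(1-t)\|\mathbf v-\mathbf w\|^2 .
$$

Therefore $\frac\lambda2(1-t)\|\mathbf v-\mathbf w\|^2\le F(\mathbf v)-F(\mathbf w)\le\kappa c^2/(2\lambda)$. Letting $t\to0$ gives $\|\mathbf v-\mathbf w\|\le c\sqrt\kappa/\lambda$, and Cauchy–Schwarz gives (6). □

For the ranking loss, take $c_i=1/m_+$ on positive points and $c_i=1/m_-$ on negative points. Then $c=p$ and the bound is $\kappa p/\lambda$. Neither the constant nor the power of $p$ can be improved in general.

**Proposition 4.** *For any labels with $m_+,m_-\ge1$, any $\mathcal R$, and any $\kappa,\lambda>0$ with $\lambda\ge2\kappa p$, there is a ranking problem with $k(\mathbf x,\mathbf x)\le\kappa$ in which $\max_{\mathbf x}|\bar f^*_\phi(\mathbf x)-f^*_\phi(\mathbf x)|=\kappa p/\lambda$.*

PROOF. Take $\mathcal X=[-\sqrt\kappa,\sqrt\kappa]$ and $\phi(x)=x$. Set $x_i=0$ for $i\in\mathcal R$ and $x_i=y_i\sqrt\kappa$ otherwise. Then $\mathcal S_{\mathcal R}=\{0\}$, so $v=0$. From $\ell_h(z)\ge1-z$ we get

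$$
F_\phi(u)\ge1-p\sqrt\kappa\,u+\frac\lambda2u^2,
$$

with equality for $0\le u\le1/(2\sqrt\kappa)$. The right side is minimized at $p\sqrt\kappa/\lambda$, which lies in this interval. Hence $w=p\sqrt\kappa/\lambda$, and the largest difference between the hypotheses is $\kappa p/\lambda$, at $x=\pm\sqrt\kappa$. □

Proposition 3 also covers the Nyström approximation (Williams and Seeger, 2001). Let $K$ be the kernel matrix and let $\Phi$ have columns $\phi(\mathbf x_i)$, $i\in\mathcal R$. Since $P=\Phi(\Phi^T\Phi)^\dagger\Phi^T$, the kernel matrix of $\phi_{\mathcal R}$ is the Nyström matrix $K_{\bullet\mathcal R}K_{\mathcal{RR}}^\dagger K_{\bullet\mathcal R}^T$. Training and predicting with the Nyström kernel therefore yields $f^*_{\phi_{\mathcal R}}$. The SVM loss $L(\mathbf z)=\frac1m\sum_i\ell_h(y_iz_i)$ has $c_i=1/m$, so

$$
|f^*_{\phi_{\mathcal R}}(\mathbf x)-f^*_\phi(\mathbf x)|\le\frac\kappa\lambda\Big(1-\frac{|\mathcal R|}m\Big).
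$$

This implies the bound $\frac{\sqrt2\kappa}{\lambda}\sqrt{1-|\mathcal R|/m}$ of Tayal et al. (2018, Theorem 6).

Finally, suppose the labels are ordered levels $0,1,2,\dots$, with $m_r$ points at level $r$. The multi-level ranking loss averages the hinge loss over the $N=\sum_{r<s}m_rm_s$ pairs with $y_i>y_j$. Point $i$ belongs to $m-m_{y_i}$ of these pairs, so we may take $c_i=(m-m_{y_i})/N$. Multi-level RankRC omits exactly the points at level $0$. By (6), it differs from multi-level RankSVM by at most $\kappa m_0(m-m_0)/(\lambda N)\le\kappa/\lambda$.

## 5. Conclusion

The difference between RankRC and RankSVM can be bounded from the RankSVM objective alone. Its value at the projection of the full solution shows that the restricted optimum is nearly as good. Its value at the midpoint shows that the two solutions are then close. This proves the theorem of Tayal et al. (2018) in full and strengthens it to a bound linear in $p$. By Proposition 4, any improvement on $\kappa p/\lambda$ in the range $\lambda\ge2\kappa p$ must use more information about the kernel or the data.
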